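\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tT}{\tilde{T}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bF}{\mathbf{F}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Impulse approximate controllability and its optimal cost]{Impulse approximate controllability for stochastic heat equations with analytic noise coefficients and its optimal cost}
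\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper deals with the Dirichlet stochastic heat equation on a smooth bounded domain, with an adapted multiplicative noise coefficient that is uniformly analytic in space up to the boundary. We prove that one impulse, acting at any intermediate time on any set of positive measure, reduces the mean square of the state by a factor $\epsilon$ at a cost of at most $\exp(C\epsilon^{-1/5})$. Under a boundary compatibility condition of order $m$, the exponent becomes $1/(2m+3)$. We then study the minimal norm problem for control sets at positive distance from the boundary. For such sets, every nonconstant affine coefficient attains the exponent $1/5$, and on an interval all the exponents $1/(2m+3)$ are attained. For such sets in dimension at least two, a deterministic, time-independent analytic coefficient has cost $\exp(\epsilon^{-o(1)})$ if and only if it is constant.
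\end{abstract}

\maketitle

\section{Introduction}

An impulse control changes the state at one instant, after which the system evolves freely. For a parabolic equation, a single localized impulse can in general only bring the state close to zero. The basic question is how its cost grows as the tolerance $\epsilon$ decreases. In \cite{PWX}, Phung, Wang and Xu related this cost, for the heat equation, to observation estimates at one time. In \cite{BP}, Buffe and Phung derived such estimates from a spectral inequality. For the heat equation the resulting cost is $\exp(C\sqrt{\ln(1/\epsilon)})$.

For stochastic equations, the control has to be chosen without knowledge of the future noise. In \cite{TZ}, Tang and Zhang proved null controllability with the help of a second control in the diffusion term. In \cite{Lu}, L\"u showed that a drift control is enough when the noise coefficient does not depend on the space variable; see also \cite{LWYZ}. In \cite{Liu}, which is our starting point, Liu established impulse approximate controllability for abstract equations $dy=Ay\,dt+F(t)y\,dW$ with the same cost as in the deterministic case. There $F$ is a scalar process, and the impulse time $\tT$ and the final time $T$ satisfy $T\le 2\tT$.

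Space-dependent coefficients couple the eigenmodes, and results with one control are recent. In \cite{LW}, L\"u and Wang proved null controllability on the flat torus for analytic coefficients. By duality, their one-time estimate \cite[Corollary 3.3]{LW} also gives impulse approximate controllability on the torus, with a cost polynomial in $1/\epsilon$. Their proof rests on complex translations, and they discuss domains with boundary under specific geometric conditions. Also on the torus, Liu and Wu \cite{LiuWu} treated measurable space-time control sets, and Hern\'andez-Santamar\'ia and Peralta \cite{HP} treated classes of cylindrical and nonlinear noises. In \cite{HL}, Huang and Liu showed that null controllability can fail for smooth coefficients.

The present paper treats analytic coefficients $F(t,\omega,x)$ on an arbitrary smooth bounded domain, with any impulse time and any control set of positive measure. We prove that one impulse suffices, at cost $\exp(C\epsilon^{-1/5})$. If the control set stays away from the boundary, this order is exact already for $F(x)=x_1$. Thus neither the bound of \cite{Liu} nor the polynomial bound on the torus carries over. For such control sets in dimension $d\ge2$, we show more: among deterministic analytic coefficients $F(x)$, only the constants obey the bound of \cite{Liu}. To our knowledge, these are the first matching upper and lower bounds for the cost of an impulse under space-dependent noise.

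The difficulty lies at the boundary. Multiplication by $F$ destroys the higher order Dirichlet compatibility conditions, so the adjoint state has limited smoothness there, however smooth $F$ is. We show that along each inner normal it nevertheless extends holomorphically to a sector of opening $\pi/2$, with a scale-invariant bound on its fourth derivative. A Phragm\'en--Lindel\"of argument then carries an observation of size $e^{-L}$ up to a boundary layer of width $L^{-1/2}$, and this layer contributes $L^{-5}$ to the mean square error. Both the full opening and the scale invariance are used to reach the exponent without any loss.

Several of our tools come from earlier work. For the deterministic heat equation, holomorphic extension to squares and double cones is known from the study of reachable states \cite{MRR,DE,SW}, and Ervedoza and Tendani-Soler \cite{ET} treated analytic lower order terms. We combine the complex deformation of the heat kernel found in this literature with Angenent's parameter trick \cite{An} and the representation of backward equations of Hu and Peng \cite{HuPeng}. Away from the boundary, we propagate smallness as in \cite{AEWZ,LW}. The lower bounds use the It\^o isometry and Gaussian estimates, which also enter the counterexample of \cite{HL}.

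Section 2 formulates the problem and states Theorems \ref{thm:main}, \ref{thm:norm} and \ref{thm:rigid}. Section 3 collects auxiliary results. Sections 4, 5 and 6 prove the three theorems in turn, and Section 7 gives the examples that attain the exponents.

\section{Problem formulation and main results}

We begin with the notation. Let $W$ be a one-dimensional Brownian motion on a complete probability space $(\Omega,\cF,\mathbb P)$, and let $\{\cF_t\}_{t\ge0}$ be its augmented natural filtration. For a Hilbert space $X$, we write $L^2_{\cF_t}(\Omega;X)$ for the square integrable $\cF_t$-measurable random variables and $L^2_\F(0,T;X)$ for the square integrable progressively measurable processes. Since $\cF_0$ is trivial, initial states are deterministic.

Let $D\subset\R^d$, $d\ge1$, be a bounded connected open set with $C^\infty$ boundary and inner unit normal $\nu$. Let $G\subset D$ be a measurable set of positive measure, with characteristic function $\chi_G$. The inner product and norm of $L^2(D)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Let $A=\Delta$ be the Dirichlet Laplacian and $S(t)=e^{tA}$. We denote by $0<\lambda_1<\lambda_2\le\cdots$ the eigenvalues of $-A$ and by $\{e_j\}$ an orthonormal basis of eigenfunctions, with $e_1>0$. For $s\ge0$, let $H_s$ be the domain of $(-A)^{s/2}$, with $\|v\|_s^2=\sum_j\lambda_j^s\langle v,e_j\rangle^2$. For integer $s$, elliptic regularity gives
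$$
H_s=\{v\in H^s(D):\ \Delta^lv=0\text{ on }\partial D\text{ whenever }0\le 2l<s\},
$$
and on this space $\|\cdot\|_s$ is equivalent to the norm of $H^s(D)$.

Given $0<\tT<T$, consider the controlled equation
\begin{equation}\label{eq:for}
\begin{cases}
dy=Ay\,dt+F(t,x)y\,dW(t), & t\in(0,T)\setminus\{\tT\},\\
y(0)=y_0,\quad y(\tT)=y(\tT^-)+\chi_Gu,
\end{cases}
\end{equation}
where $y_0\in L^2(D)$, $u\in L^2_{\cF_{\tT}}(\Omega;L^2(D))$, and $F$ is real-valued and progressively measurable. We use the following assumptions, in which $m\ge1$ is an integer.

\smallskip
$\mathbf{(A)}$: There are $\rho,R>0$ such that, for a.e. $(t,\omega)$, the function $F(t,\omega,\cdot)$ extends holomorphically to $\{\zeta\in\CC^d:\dist(\zeta,D)<\rho\}$, with modulus at most $R$.

\smallskip
$\mathbf{(C_m)}$: For a.e. $(t,\omega)$, multiplication by $F(t,\omega,\cdot)$ maps $H_{2m}$ into itself.

\smallskip
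Under $\mathbf{(A)}$, \emph{condition $\mathbf{(C_1)}$ always holds}. For $v\in H_4$ we have $\Delta(Fv)=2\partial_\nu F\,\partial_\nu v$ on $\partial D$. As $\partial_\nu e_1>0$, condition $\mathbf{(C_2)}$ is equivalent to $\partial_\nu F=0$ on $\partial D$. On an interval, Leibniz's rule shows that $\mathbf{(C_m)}$ holds if the derivatives of $F$ of odd order at most $2m-3$ vanish at both endpoints.

Our main result reads as follows.

\begin{theorem}\label{thm:main}
Let $0<\tT<T$ and assume $\mathbf{(A)}$. There is $C>0$ such that, for all $y_0\in L^2(D)$ and $\epsilon\in(0,1]$, some control $u\in L^2_{\cF_{\tT}}(\Omega;L^2(D))$ satisfies
\begin{equation}\label{eq:cost}
\E\|y(T)\|^2\le\epsilon\|y_0\|^2,\qquad \E\|u\|^2\le\exp\big(C\epsilon^{-1/5}\big)\|y_0\|^2 .
\end{equation}
If $\mathbf{(C_m)}$ also holds, then $1/5$ can be replaced by $1/(2m+3)$. The constant $C$ depends only on $D,G,\tT,T,\rho,R$ and $m$.
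\end{theorem}

The proof uses the backward equation
\begin{equation}\label{eq:back}
dz=-(Az+FZ)\,dt+Z\,dW(t)\quad\text{in }(0,T),\qquad z(T)=\eta,
\end{equation}
with $\eta\in L^2_{\cF_T}(\Omega;L^2(D))$. For bounded $F$, equations \eqref{eq:for} and \eqref{eq:back} are well posed (see \cite{LZ}), and
\begin{equation}\label{eq:basic}
\begin{gathered}
\sup_{t<\tT}\E\|y(t)\|^2+\E\int_0^{\tT}\|y\|_1^2\,dt\le C\|y_0\|^2,\\
\sup_{t\le T}\E\|z(t)\|^2+\E\int_0^T\big(\|z\|_1^2+\|Z\|^2\big)dt\le C\,\E\|\eta\|^2 .
\end{gathered}
\end{equation}

To see whether the cost in Theorem \ref{thm:main} is optimal, we consider the minimal norm control problem
$$
\mathbf{(NP)}:\qquad \cN(\epsilon,y_0):=\inf\big\{\E\|u\|^2:\ \E\|y(T)\|^2\le\epsilon\|y_0\|^2\big\},
$$
where $u$ ranges over $L^2_{\cF_{\tT}}(\Omega;L^2(D))$. The admissible controls form a closed convex set, which is nonempty by Theorem \ref{thm:main}. Hence $\mathbf{(NP)}$ has a unique optimal control. The second result gives its size.

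\begin{theorem}\label{thm:norm}
Let $\overline G\subset D$. Let $F=F(x)$ be deterministic and nonconstant, and satisfy $\mathbf{(A)}$, $\mathbf{(C_m)}$ and
\begin{equation}\label{eq:poly}
(\Delta+\mu)^{m+1}(Fe_1)=0\ \text{ in }D\quad\text{for some real }\mu\le\lambda_1 .
\end{equation}
Then, for every $y_0$ outside a closed hyperplane of $L^2(D)$, there are $c,C>0$ such that
$$
\exp\big(c\,\epsilon^{-1/(2m+3)}\big)\le\cN(\epsilon,y_0)\le\exp\big(C\epsilon^{-1/(2m+3)}\big)\quad\text{for all small }\epsilon>0 .
$$
\end{theorem}

The third result identifies the deterministic, time-independent coefficients whose cost lies below all of these rates.

\begin{theorem}\label{thm:rigid}
Let $\overline G\subset D$, and let $F=F(x)$ be deterministic and satisfy $\mathbf{(A)}$. The following statements are equivalent.

$(i)$ For all $y_0\in L^2(D)$ and $\beta>0$, we have $\cN(\epsilon,y_0)\le\exp(\epsilon^{-\beta})$ for all small $\epsilon>0$.

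$(ii)$ Condition $\mathbf{(C_m)}$ holds for every $m$.

$(iii)$ Either $d\ge2$ and $F$ is constant, or $d=1$ and all odd order derivatives of $F$ vanish at both endpoints of $D$.
\end{theorem}

We add some remarks.

\begin{remark}
The hypotheses on $F$ in Theorem \ref{thm:norm} hold with $m=1$ for every nonconstant affine function, on every domain. They can also be met with $m=2$ on every domain with analytic boundary, and with any $m$ on an interval. See Section 7. We do not claim that every coefficient attains one of the exponents $1/(2m+3)$.
\end{remark}

\begin{remark}
The restriction $T\le2\tT$ in \cite{Liu} comes from pairing the control with $z(T-\tT)$. The duality identity \eqref{eq:dual} below involves $z(\tT)$, which is always $\cF_{\tT}$-measurable.

The restriction can be dropped in the abstract setting of \cite{Liu} as well, by a routine argument. There $F$ is a bounded scalar process, the impulse is $Bu$ with $B$ bounded, and the spectral projections $\cE_\lambda$ of $-A$ satisfy $\|\cE_\lambda f\|\le e^{N(1+\lambda^\gamma)}\|B^*\cE_\lambda f\|$ with $0<\gamma<1$. So $\cE_\lambda B$ has a right inverse on the range of $\cE_\lambda$, of norm at most $e^{N(1+\lambda^\gamma)}$. Use it to choose $u$ with $\cE_\lambda y(\tT)=0$. Since $F$ commutes with $\cE_\lambda$, writing $\ell=T-\tT$ we get
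$$
\E\|u\|^2\le Ce^{2N\lambda^\gamma}\|y_0\|^2,\qquad \E\|y(T)\|^2\le Ce^{2N\lambda^\gamma-2\lambda\ell}\|y_0\|^2 .
$$
Taking $\lambda=C'\big(\ell^{-1/(1-\gamma)}+\ell^{-1}\ln(e+1/\epsilon)\big)$ with $C'$ large gives the estimates of \cite[Theorem 2.1]{Liu} for all $0<\tT<T$. In Theorem \ref{thm:main}, we do not track the dependence of $C$ on $\ell$.
\end{remark}

\begin{remark}
The lower bounds need some condition on $G$. If $D\setminus G$ has compact closure in $D$, then \eqref{eq:interior} and the duality argument of Section 4 give a cost polynomial in $1/\epsilon$.
\end{remark}

\section{Auxiliary conclusions}

Throughout Sections 3 and 4, we assume $\mathbf{(A)}$ and $\mathbf{(C_m)}$, and $(z,Z)$ solves \eqref{eq:back} with $\E\|\eta\|^2=1$, unless stated otherwise. The constants $c,C>0$ may change from line to line and depend only on the data listed in Theorem \ref{thm:main}. Put
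$$
k=2m+2,\qquad T_1=(\tT+T)/2,\qquad D_\delta=\{x\in D:\dist(x,\partial D)>\delta\}.
$$
By Cauchy's estimates, each spatial derivative of $F$ is uniformly bounded. Equivalence of norms and interpolation then give
\begin{equation}\label{eq:mult}
\|Fv\|_s\le C\|v\|_s\qquad(0\le s\le2m,\ v\in H_s).
\end{equation}

Fix $0<r_0\le\min\{1,\rho/2,(T_1-\tT)^{1/2}\}$ so small that $(x',r)\mapsto x'+r\nu(x')$ is a diffeomorphism from $\partial D\times[0,r_0]$ onto $\overline D\setminus D_{r_0}$, with $r$ equal to the distance to $\partial D$. The trace theorem gives $\|g(\cdot+r\nu)\|_{L^2(\partial D)}\le C\|g\|_{H^1(D)}$ uniformly in $r\in[0,r_0]$. Integrating in $r$, we obtain for $\delta,r\in(0,r_0]$, $g\in H^1(D)$ and $v\in H_2$ that
\begin{equation}\label{eq:trace}
\|g\|^2_{L^2(D\setminus D_\delta)}\le C\delta\|g\|^2_{H^1(D)},\qquad \|v(\cdot+r\nu)\|_{L^2(\partial D)}\le Cr\|v\|_2 .
\end{equation}

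We first record global and local energy estimates.

\begin{lemma}\label{lem:energy}
$(i)$ Let $s\ge1$ and $f\in L^2_\F(0,T;H_{s-1})$. The solution of
\begin{equation}\label{eq:source}
dv=-(Av+f)\,dt+V\,dW,\qquad v(T)=0,
\end{equation}
satisfies
$$
\sup_t\E\|v(t)\|_s^2+\E\int_0^T\big(\|v\|_{s+1}^2+\|V\|_s^2\big)dt\le2\,\E\int_0^T\|f\|_{s-1}^2\,dt .
$$

$(ii)$ For each $t_1<T$, we have $\sup_{t\le t_1}\E\|z(t)\|_{k-1}^2+\E\int_0^{t_1}\|Z\|_{k-1}^2\,dt\le C(t_1)$.

$(iii)$ The solution of \eqref{eq:for} satisfies $\E\|y(\tT^-)\|_2^2\le C\|y_0\|^2$.
\end{lemma}

\begin{proof}
A subscript $j$ denotes the coordinate along $e_j$. By It\^o's formula,
$$
\E v_j(t)^2+\E\int_t^T(2\lambda_jv_j^2+V_j^2)=2\,\E\int_t^Tv_jf_j\le\E\int_t^T(\lambda_jv_j^2+\lambda_j^{-1}f_j^2).
$$
Multiplying by $\lambda_j^s$ and summing gives $(i)$.

If $\theta(t)$ is smooth and vanishes near $T$, then $(\theta z,\theta Z)$ solves \eqref{eq:source} with $f=\theta FZ-\theta'z$. Start from \eqref{eq:basic}, and apply $(i)$ and \eqref{eq:mult} for $s=1,\dots,2m+1$ with nested cutoffs. This gives $(ii)$.

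On $(0,\tT)$ we have $\frac d{dt}\E y_j^2+2\lambda_j\E y_j^2=\E(Fy)_j^2$. Multiply by $t^s\lambda_j^s$, integrate and sum. By \eqref{eq:mult}, for $s=1,2$,
$$
\tT^s\,\E\|y(\tT^-)\|_s^2+2\,\E\int_0^{\tT}t^s\|y\|_{s+1}^2\,dt\le C\,\E\int_0^{\tT}t^{s-1}\|y\|_s^2\,dt .
$$
Together with \eqref{eq:basic}, this proves $(iii)$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $I=[t_0,t_1]$, and let $O\subset\R^d$ be open. Suppose that
$$
dw=-(\Delta w+g_0+\dv g)\,dt+Y\,dW
$$
holds on $I$ in the sense of distributions on $O$, where $w$, $g_0$ and the components of $g$ lie in $L^2_\F(I;L^2(O))$, and $Y\in L^2_\F(I;H^{-1}(O))$. Let $\phi\in C_c^\infty(I\times O)$ satisfy $(\phi w)(t_1)=0$. Then
\begin{multline*}
\sup_{t\in I}\E\int_O|\phi w|^2+\E\int_I\!\int_O\phi^2\big(|\nabla w|^2+|Y|^2\big)\\
\le C\,\E\int_I\!\int_O\Big[\big(|\nabla\phi|^2+|\phi\,\partial_t\phi|\big)w^2+\phi^2|g|^2+\phi^2|g_0w|\Big].
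\end{multline*}
\end{lemma}

\begin{proof}
Mollification in $x$ preserves the equation near the support of $\phi$. For the mollified processes, It\^o's formula gives
\begin{multline*}
\E\int_O|\phi w|^2(t)+\E\int_t^{t_1}\!\!\int_O\phi^2\big(2|\nabla w|^2+|Y|^2\big)\\
=2\,\E\int_t^{t_1}\!\!\int_O\big[\phi^2g_0w-\phi\,\partial_t\phi\,w^2-\phi^2g\cdot\nabla w-2\phi w\nabla\phi\cdot(\nabla w+g)\big].
\end{multline*}
Apply Young's inequality, and remove the mollification by weak lower semicontinuity.
\end{proof}

Let $\bz=(\partial^\alpha z)_{|\alpha|\le k}$ and $\bZ=(\partial^\alpha Z)_{|\alpha|\le k}$. By Leibniz's rule, in the sense of distributions on $D$,
\begin{equation}\label{eq:system}
d\bz=-(\Delta\bz+\bF\bZ)\,dt+\bZ\,dW,
\end{equation}
where the entries of the matrix $\bF$ are constant multiples of derivatives of $F$. The next estimate controls the growth of $\bz$ at the boundary.

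\begin{proposition}\label{prop:blow}
For $0<\delta\le r_0$,
$$
\sup_{t\le T_1}\E\|\bz(t)\|^2_{L^2(D_\delta)}+\E\int_0^{T_1}\|\bZ\|^2_{L^2(D_\delta)}\,dt\le C\delta^{-1}.
$$
\end{proposition}

\begin{proof}
By Lemma \ref{lem:energy}$(ii)$, only the derivatives of order $k$ need attention. Write $[f]_X^2=\E\int_0^T\|f\|_X^2dt$. Take a smooth $\theta(t)$ equal to $1$ on $[0,T_1]$ and to $0$ near $T$, and put $f=\theta FZ-\theta'z$. By Lemma \ref{lem:energy}$(ii)$ and $\mathbf{(C_m)}$, the process $f$ takes values in $H_{2m}$, and $[f]_{H^{k-1}(D)}\le C$. Hence $g=A^mf$ satisfies $[g]_{H^1(D)}\le C$.

Let $\varrho=\min\{1,\dist(\cdot,\partial D)/\delta\}$, and split $f=f_1+f_2$ with
$$
f_1=A^{-m}(\varrho g),\qquad f_2=A^{-m}\big((1-\varrho)g\big).
$$
Since $\varrho g$ takes values in $H_0^1(D)$, the first inequality in \eqref{eq:trace} gives
$$
[f_1]^2_{H_{k-1}}\le C\delta^{-1},\qquad [f_2]^2_{H_{k-2}}\le C\delta,\qquad [f_2]^2_{H^{k-1}(D)}=[f-f_1]^2_{H^{k-1}(D)}\le C\delta^{-1}.
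$$
Let $(v_i,V_i)$ solve \eqref{eq:source} with source $f_i$, so that $\theta z=v_1+v_2$ and $\theta Z=V_1+V_2$. Lemma \ref{lem:energy}$(i)$ yields
$$
\sup_t\E\|v_1(t)\|_k^2+[V_1]^2_{H_k}\le C\delta^{-1},\qquad [v_2]^2_{H_k}+[V_2]^2_{H_{k-1}}\le C\delta .
$$
For $|\alpha|=k$, apply Lemma \ref{lem:local} to $w=\partial^\alpha v_2$, writing $\partial^\alpha f_2$ as a divergence. Choose $\phi\in C_c^\infty(D)$ with $0\le\phi\le1$, $\phi=1$ on $D_\delta$ and $|\nabla\phi|\le C/\delta$. Then
$$
\sup_t\E\|\phi\,\partial^\alpha v_2(t)\|^2+[\phi\,\partial^\alpha V_2]^2_{L^2(D)}\le C\delta^{-2}[v_2]^2_{H_k}+C[f_2]^2_{H^{k-1}(D)}\le C\delta^{-1}.
$$
Adding the estimates for $v_1$ and $v_2$ finishes the proof.
\end{proof}

We now extend $\bz(\tT)$ to a double cone. For $\zeta\in\CC^d$, put $|\zeta|_*=|\re\zeta|+|\im\zeta|$.

\begin{proposition}\label{prop:cone}
Let $0<r\le r_0$ and $\overline{B(x_0,r)}\subset D$. The $L^2(\Omega)$-valued function $x\mapsto\bz(\tT,x_0+x)$ extends holomorphically to $\{|\zeta|_*<r\}$. If $0<\kappa<1$ and $|\zeta|_*\le(1-\kappa)r$, then
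$$
\E|\bz(\tT,x_0+\zeta)|^2\le\exp\big(C\kappa^{-2d}\big)\,r^{-d-2}\,\E\int_{\tT}^{\tT+r^2}\!\!\int_{B(x_0,r)}|\bz|^2\,dx\,dt .
$$
\end{proposition}

\begin{proof}
We proceed in four steps.

\emph{Step 1. Localization.} Evaluate all functions at $(\tT+r^2s,x_0+rx)$. Replace $\bZ$ by $r\bZ$, $\bF$ by $r\bF$, and $W$ by $r^{-1}(W(\tT+r^2s)-W(\tT))$. Then \eqref{eq:system} holds on $[0,1]\times B_1$, where $B_b=B(0,b)$, and $\bF$ is holomorphic and bounded by $C$ on the unit ball of $\CC^d$. Put
$$
M^2=\E\int_0^1\!\int_{B_1}|\bz|^2\,dx\,ds,\qquad a=\kappa/4 .
$$
Take a smooth $\vartheta(s,x)$ supported in $[0,3/4]\times B_{1-a/2}$ and equal to $1$ on $[0,1/2]\times B_{1-a}$, with $|\partial_s\vartheta|\le C$ and $|\nabla^j\vartheta|\le Ca^{-j}$ for $j\le2$. Then $w=\vartheta\bz$ and $Y=\vartheta\bZ$ satisfy, on $\R^d$,
$$
dw=-(\Delta w+h)\,ds+Y\,dW,\qquad w(1)=0,
$$
where
$$
h=\bF Y+g,\qquad g=-(\partial_s\vartheta+\Delta\vartheta)\bz-2\nabla\vartheta\cdot\nabla\bz .
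$$
Note that $g=0$ on $[0,1/2]\times B_{1-a}$. Let $X$ be the space $L^2_\F(0,1;L^2(\R^d))$ of complex vector-valued processes, for the rescaled filtration. Apply Lemma \ref{lem:local} to the components of \eqref{eq:system}, with $g_0=\bF\bZ$ and a cutoff equal to $1$ on the support of $\vartheta$. The term in $\bZ$ is finite by Proposition \ref{prop:blow} and is absorbed by the left side. This gives $\|g\|_X\le Ca^{-2}M$.

Let $\E_0$ denote conditional expectation at $s=0$, that is, given $\cF_{\tT}$. By the martingale representation theorem, every $f\in X$ can be written, for a.e. $s'$, as
\begin{equation}\label{eq:mart}
f(s')=\E_0f(s')+\int_0^{s'}\!\cD f(s',s)\,dW(s),\qquad \E\int_0^{s'}\!\|\cD f(s',s)\|_{L^2}^2ds\le\E\|f(s')\|_{L^2}^2 .
\end{equation}
The map $\cD$ is linear. For each $s'$, it commutes with deterministic bounded operators on $L^2(\R^d)$. Insert \eqref{eq:mart} into
$$
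w(0)+\int_0^1e^{s\Delta}Y(s)\,dW(s)=\int_0^1e^{s'\Delta}h(s')\,ds' .
$$
The stochastic Fubini theorem and the injectivity of $e^{s\Delta}$ give, as in \cite{HuPeng},
\begin{equation}\label{eq:rep}
w(0)=\int_0^1e^{s'\Delta}\E_0h(s')\,ds',\qquad Y(s)=\int_s^1e^{(s'-s)\Delta}\cD h(s',s)\,ds' .
\end{equation}

\emph{Step 2. Real deformations.} For $\tau\in\CC^d$ with $|\tau|_*<1-a$, set
$$
\varphi(s,x)=\min\{(1-2s)_+,\ (1-a-|x|)_+,\ 1-2a\},\qquad \Phi_s^\tau(x)=x+\varphi(s,x)\tau .
$$
The function $\varphi$ is $1$-Lipschitz in $x$ and $2$-Lipschitz in $s$, and $|\Phi^\tau_s(x)|<1$ for $x\in B_1$. Let $\bF^\tau(s,x)=\bF(s,\Phi_s^\tau(x))$ for $x\in B_1$, and $\bF^\tau=0$ elsewhere. For $s<s'$, let $P^\tau(s,s')$ be the integral operator with kernel
$$
p_{s'-s}\big(\Phi_s^\tau(x)-\Phi_{s'}^\tau(\bar x)\big)\big(1+\tau\cdot\nabla\varphi(s',\bar x)\big),\qquad p_t(\zeta)=(4\pi t)^{-d/2}e^{-\zeta\cdot\zeta/(4t)},
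$$
where the dot is bilinear. Define
$$
(\cT^\tau f)(s)=\bF^\tau(s)\int_s^1P^\tau(s,s')\,\cD f(s',s)\,ds' .
$$

Suppose that $\tau$ is real. Then $\Phi_s^\tau$ is a bi-Lipschitz bijection of $\R^d$ with Jacobian $1+\tau\cdot\nabla\varphi>0$. It is the identity outside $B_{1-a}$, and everywhere if $s\ge1/2$. Hence it preserves $B_{1-a}$ and $B_1$, and $g(s)\circ\Phi_s^\tau=g(s)$. Changing variables in \eqref{eq:rep}, we find that $h^\tau(s):=h(s)\circ\Phi_s^\tau$ and $w^\tau:=w(0)\circ\Phi_0^\tau$ satisfy
\begin{equation}\label{eq:fixed}
h^\tau=g+\cT^\tau h^\tau,\qquad w^\tau=\int_0^1P^\tau(0,s')\,\E_0h^\tau(s')\,ds' .
\end{equation}

\emph{Step 3. Complex deformations.} Now let $\tau$ be complex, with $|\tau|_*<1-a$. Put $t=s'-s$, $\ell=|x-\bar x|$ and $\zeta=\Phi_s^\tau(x)-\Phi_{s'}^\tau(\bar x)$. We can write $\zeta=\zeta_0+b_1\tau$ and $\zeta_0=x-\bar x+b_0\tau$, with real numbers $|b_0|\le\ell$ and $|b_1|\le2t$. Then $|\re\zeta_0|-|\im\zeta_0|\ge a\ell$ and $|\zeta_0|\le2\ell$. Therefore
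$$
\re(\zeta\cdot\zeta)\ge a^2\ell^2-8\ell t-4t^2\ge\tfrac12a^2\ell^2-36a^{-2}t^2 .
$$
So the kernel of $P^\tau(s,s')$ is bounded by $2(4\pi t)^{-d/2}\exp(-a^2\ell^2/(8t)+9a^{-2}t)$, and
\begin{equation}\label{eq:P}
\|P^\tau(s,s')\|_{L^2\to L^2}\le Ca^{-d}e^{9a^{-2}(s'-s)} .
\end{equation}
For $\Lambda>9a^{-2}$, give $X$ the equivalent norm $(\E\int_0^1e^{2\Lambda s}\|f(s)\|_{L^2}^2ds)^{1/2}$. By \eqref{eq:P} and the Cauchy--Schwarz inequality,
$$
e^{2\Lambda s}\|(\cT^\tau f)(s)\|_{L^2}^2\le\frac{Ca^{-2d}}{\Lambda-9a^{-2}}\int_s^1e^{2\Lambda s'}\|\cD f(s',s)\|_{L^2}^2\,ds' .
$$
Integrate in $s$ and use \eqref{eq:mart}. For $\Lambda=C'a^{-2d}$ with $C'$ large, the operator $\cT^\tau$ has norm at most $1/2$ in the weighted norm.

The kernel and $\bF^\tau$ are pointwise holomorphic in $\tau$, with majorants independent of $\tau$. By the theorems of Fubini and Morera, the operators in \eqref{eq:fixed} are weakly holomorphic in $\tau$, hence holomorphic in operator norm. Consequently $h^\tau=(I-\cT^\tau)^{-1}g$ and $w^\tau$ extend holomorphically to $\{|\tau|_*<1-a\}$, and
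\begin{equation}\label{eq:wtau}
\|w^\tau\|_{L^2(\Omega\times\R^d)}\le\exp(Ca^{-2d})\,M .
\end{equation}

\emph{Step 4. Pointwise values.} For real $\tau$ and $x\in B_a$, we have $w^\tau(x)=\bz(0,x+(1-2a)\tau)$. Thus
$$
\partial_x^\gamma w^\tau=(1-2a)^{-|\gamma|}\partial_\tau^\gamma w^\tau
$$
as distributions on $B_a$, for every multi-index $\gamma$. By the identity theorem, this remains true for complex $\tau$. Cauchy's estimates in $\tau$ show that $w^\tau$ is holomorphic with values in $L^2(\Omega;H^d(B_a))$. For $|\tau|_*<1-2a$, they also show that its norm there obeys a bound of the form \eqref{eq:wtau}. By the Sobolev embedding, whose constant is polynomial in $1/a$, the same holds for $w^\tau(0)\in L^2(\Omega)$.

This extends $\bz(0,\cdot)$ to all $\zeta=(1-2a)\tau$ with $|\zeta|_*<(1-2a)^2$, and $(1-2a)^2>1-\kappa$. The extensions for different $\kappa$ agree, by the identity theorem. Undoing the scaling completes the proof.
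\end{proof}

The next lemma shows that the growth in $\kappa$ causes no loss when smallness is carried to the vertex.

\begin{lemma}\label{lem:PL}
Let $\Psi$ be holomorphic on $\Sigma=\{\zeta\in\CC:|\im\zeta|<\re\zeta<r_0\}$, with values in a Hilbert space $\cH$. Suppose that, for some $p\ge1$, $C_0>0$ and $L\ge0$,
$$
\ln\|\Psi(\zeta)\|_\cH\le C_0\Big(1-\frac{|\im\zeta|}{\re\zeta}\Big)^{-p}\ \text{ on }\Sigma,\qquad \|\Psi(r)\|_\cH\le e^{-L}\ \text{ on }[r_0/4,r_0).
$$
Then $\|\Psi(r)\|_\cH\le Ce^{-cLr^2}$ for $0<r<r_0$, where $c,C>0$ depend only on $p,C_0,r_0$.
\end{lemma}

\begin{proof}
Let $\Pi_b=\{w\in\CC:\re w>0,\ |w|<b\}$. The function $f(w)=\ln\|\Psi(r_0\sqrt w)\|_\cH$ is subharmonic on $\Pi_1$. For $\zeta=r_0\sqrt w$ we have $\re w/|w|\le2(1-|\im\zeta|/\re\zeta)$. Hence $f(w)\le C(|w|/\re w)^p$. Also, $f\le-L$ on $[1/16,1)$.

Fix $0<t\le1/32$, put $\sigma=1/(2p)$, and define
$$
\Theta(v)=v+t^\sigma(v+t)^{1-\sigma},\qquad v\in\Pi_{1/4}.
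$$
Then $|\Theta(v)|\le2|v+t|<1$ and $\re\Theta(v)\ge\sin(\sigma\pi/2)\,t^\sigma|v+t|^{1-\sigma}$. So $\Theta$ maps $\Pi_{1/4}$ into $\Pi_1$, and
$$
f(\Theta(v))\le C|1+v/t|^{1/2}\le C_1\re\,(1+v/t)^{1/2},
$$
with $C_1$ independent of $t$ and $L$. The subharmonic function
$$
U(v)=f(\Theta(v))-C_1\re\,(1+v/t)^{1/2}
$$
is therefore nonpositive on $\Pi_{1/4}$. It is at most $-L$ on $J=[1/16,1/8]$, since $\Theta(J)\subset[1/16,1)$.

Let $\varpi$ be harmonic on $\Pi_{1/4}\setminus J$, equal to $1$ on $J$ and to $0$ on $\partial\Pi_{1/4}$. The maximum principle gives $U\le-L\varpi$. Hopf's lemma at the origin gives $\varpi(t)\ge ct$, with an absolute constant $c>0$. Evaluating at $v=t$, we obtain
$$
f\big((1+2^{1-\sigma})t\big)\le\sqrt2\,C_1-cLt .
$$
As $t$ varies, this proves the claim for $r\le r_0/4$. For larger $r$, it follows from the hypothesis.
\end{proof}

Finally, we recall a known result on propagation of smallness.

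\begin{lemma}[{\cite[Theorem 4]{AEWZ}}]\label{lem:AEWZ}
Let $f$ be real analytic on $B(x_0,2\ell)$, and suppose that $|\partial^\alpha f|\le M|\alpha|!\,(b\ell)^{-|\alpha|}$ there for all $\alpha$, where $0<b\le1$. Let $E\subset B(x_0,\ell)$ have positive measure. Then
$$
\sup_{B(x_0,\ell)}|f|\le C\Big(\frac1{|E|}\int_E|f|\Big)^{\theta}M^{1-\theta},
$$
where $C>0$ and $\theta\in(0,1)$ depend only on $d$, $b$ and $|E|/|B(x_0,\ell)|$.
\end{lemma}

\section{Impulse approximate controllability}

Theorem \ref{thm:main} follows by duality from the next stability estimate.

\begin{proposition}\label{prop:stab}
Let $\E\|\eta\|^2=1$ and $L\ge1$. If $\E\|\chi_Gz(\tT)\|^2\le e^{-2L}$, then
$$
\|z(0)\|^2\le CL^{-(2m+3)} .
$$
\end{proposition}

\begin{proof}
\emph{Step 1. The interior.} We claim that, for every compact $K\subset D$,
\begin{equation}\label{eq:interior}
\sup_{x\in K}\E|\bz(\tT,x)|^2\le C_Ke^{-c_KL}.
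\end{equation}
Let $\xi$ be a real random variable with $\E\xi^2=1$, and set $f(x)=\E[\xi z(\tT,x)]$. By Propositions \ref{prop:blow} and \ref{prop:cone} and Cauchy's estimates, $|\partial^\alpha f|\le C^{|\alpha|+1}|\alpha|!$ on each compact subset of $D$. Here $C$ depends on the subset, but not on $\xi$ or $\eta$. Moreover $\|f\|_{L^2(G)}\le e^{-L}$.

Apply Lemma \ref{lem:AEWZ} to a small ball that meets $G$ in positive measure. Since $D$ is connected, we can then apply it along finitely many chains of overlapping balls, whose doubles have closures in $D$. This gives $|f|\le Ce^{-cL}$ on a neighborhood of $K$. Interpolation with the bound on the derivatives of order $k+1$ gives $|\partial^\alpha f|\le Ce^{-cL}$ on $K$ for $|\alpha|\le k$. Taking the supremum over $\xi$ proves \eqref{eq:interior}.

\emph{Step 2. The boundary layer.} Let $\cH=L^2(\Omega\times\partial D;\CC)$, and define $q(r)\in\cH$ by
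$$
q(r)(x')=z\big(\tT,x'+r\nu(x')\big),\qquad 0<r\le r_0 .
$$
For $j\le k$, the derivative $q^{(j)}(r)(x')$ is a linear combination of the components of $\bz(\tT,x'+r\nu(x'))$, with bounded coefficients that depend only on $x'$. By \eqref{eq:interior},
\begin{equation}\label{eq:qsmall}
\|q^{(j)}(r)\|_\cH\le Ce^{-cL}\qquad(j\le k,\ r_0/4\le r\le r_0).
\end{equation}
For each $x'$, apply Proposition \ref{prop:cone} to the balls with center $x'+r_0\nu(x')$ and radius less than $r_0$. This extends $q^{(k)}(\cdot)(x')$ holomorphically to $\Sigma$.

Let $\zeta\in\Sigma$, and put $r=\re\zeta$ and $\kappa=1-|\im\zeta|/r$. The ball with center $x'+r\nu(x')$ and radius $r'=(1-\kappa/2)r$ lies in $D_{\kappa r/2}\cap B(x',2r)$, and $|\im\zeta|\le(1-\kappa/2)r'$. Proposition \ref{prop:cone} on this ball, and uniqueness of the extension, give
$$
\E|q^{(k)}(\zeta)(x')|^2\le e^{C\kappa^{-2d}}r^{-d-2}\,\E\int_{\tT}^{\tT+r^2}\!\!\int_{D_{\kappa r/2}\cap B(x',2r)}|\bz|^2\,dx\,dt .
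$$
Integrate over $x'\in\partial D$. For each $x$, the set $\partial D\cap B(x,2r)$ has surface measure at most $Cr^{d-1}$. By Fubini's theorem and Proposition \ref{prop:blow},
$$
\|q^{(k)}(\zeta)\|_\cH^2\le Ce^{C\kappa^{-2d}}\,r^{-3}\cdot r^2\cdot(\kappa r)^{-1}\le e^{C'\kappa^{-2d}}|\zeta|^{-2}.
$$
In particular, $q^{(k)}$ is locally bounded in $\cH$, so it is holomorphic with values in $\cH$ by Morera's theorem. In view of \eqref{eq:qsmall}, Lemma \ref{lem:PL} applies to a constant multiple of $\zeta q^{(k)}(\zeta)$, with $cL$ in place of $L$. We obtain
$$
\|q^{(k)}(r)\|_\cH\le Cr^{-1}e^{-cLr^2}\qquad(0<r<r_0).
$$
Taylor's formula at $r_0$ and \eqref{eq:qsmall} now give
$$
\|q(r)\|_\cH\le Ce^{-cL}+C\int_r^{r_0}s^{k-2}e^{-cLs^2}ds .
$$
Therefore
\begin{equation}\label{eq:layer}
\int_0^{r_0}r\|q(r)\|_\cH\,dr\le Ce^{-cL}+C\int_0^{\infty}s^ke^{-cLs^2}ds\le CL^{-(k+1)/2}.
\end{equation}

\emph{Step 3. Return to time zero.} For every $y_0\in L^2(D)$, It\^o's formula on $(0,\tT)$ gives $\langle y_0,z(0)\rangle=\E\langle y(\tT^-),z(\tT)\rangle$. We use \eqref{eq:interior} on $D_{r_0}$, and the second inequality in \eqref{eq:trace} on $D\setminus D_{r_0}$. This yields
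$$
|\langle y_0,z(0)\rangle|\le C\big(\E\|y(\tT^-)\|_2^2\big)^{1/2}\Big(e^{-cL}+\int_0^{r_0}r\|q(r)\|_\cH\,dr\Big).
$$
By Lemma \ref{lem:energy}$(iii)$ and \eqref{eq:layer}, the right side is at most $CL^{-(k+1)/2}\|y_0\|$. Since $k+1=2m+3$, the proposition follows.
\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\mathbf{(C_1)}$ always holds, it suffices to treat general $m$. If the smallness hypothesis of Proposition \ref{prop:stab} fails, then \eqref{eq:basic} gives $\|z(0)\|^2\le C\le Ce^{2L}\E\|\chi_Gz(\tT)\|^2$. Take $L=(C/\epsilon)^{1/(2m+3)}$ with $C$ large. By homogeneity, every solution of \eqref{eq:back} then satisfies
\begin{equation}\label{eq:obs}
\|z(0)\|^2\le K_\epsilon\,\E\|\chi_Gz(\tT)\|^2+\epsilon\,\E\|\eta\|^2,\qquad K_\epsilon=\exp\big(C\epsilon^{-1/(2m+3)}\big).
\end{equation}
It\^o's formula on $(0,\tT)$ and on $(\tT,T)$ gives
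\begin{equation}\label{eq:dual}
\E\langle y(T),\eta\rangle=\langle y_0,z(0)\rangle+\E\langle u,\chi_Gz(\tT)\rangle .
\end{equation}
By \eqref{eq:obs}, the linear functional
$$
\big(\sqrt{K_\epsilon}\,\chi_Gz(\tT),\ \sqrt\epsilon\,\eta\big)\longmapsto\langle y_0,z(0)\rangle
$$
has norm at most $\|y_0\|$ on a subspace of $L^2_{\cF_{\tT}}(\Omega;L^2(D))\times L^2_{\cF_T}(\Omega;L^2(D))$. So it is represented by a pair $(\xi_1,\xi_2)$ in this product space, with $\E\|\xi_1\|^2+\E\|\xi_2\|^2\le\|y_0\|^2$. Choose $u=-\sqrt{K_\epsilon}\,\xi_1$. Then \eqref{eq:dual} gives $y(T)=\sqrt\epsilon\,\xi_2$, and both estimates follow.
\end{proof}

\section{Norm optimal control problem}

In this section and the next, $F=F(x)$ is deterministic and $\overline G\subset D$. Constants may also depend on $F$ and $y_0$. Fix an open set $O$ with $\overline G\subset O$ and $\overline O\subset D$. The Dirichlet heat kernel lies between $0$ and the Gaussian kernel, so
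\begin{equation}\label{eq:gauss}
\|\chi_GS(s)g\|\le Ce^{-c/s}\|g\|\qquad\text{if }s>0\text{ and }g=0\text{ on }O .
\end{equation}
The following lemma bounds from below the variance created by the noise.

\begin{lemma}\label{lem:var}
For every $\phi\in L^2(D)$ and $j\ge1$, the solution of \eqref{eq:for} satisfies
\begin{gather}
\E\langle y(\tT^-),\phi\rangle^2\ge\int_0^{\tT}\langle FS(t)y_0,S(\tT-t)\phi\rangle^2\,dt,\label{eq:var1}\\
\E\|y(T)\|^2\ge e^{-2\lambda_jT}\int_0^{T-\tT}\E\langle y(\tT),S(s)(Fe_j)\rangle^2\,ds .\label{eq:var2}
\end{gather}
\end{lemma}

\begin{proof}
Let $(t_0,t_1)$ be $(0,\tT)$ or $(\tT,T)$. By the mild formula,
$$
\langle y(t_1^-),\phi\rangle=\langle S(t_1-t_0)y(t_0),\phi\rangle+\int_{t_0}^{t_1}\langle Fy(t),S(t_1-t)\phi\rangle\,dW(t).
$$
The two terms are orthogonal in $L^2(\Omega)$, and $\E[y(t)\,|\,\cF_{t_0}]=S(t-t_0)y(t_0)$. The It\^o isometry and Jensen's inequality give
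$$
\E\langle y(t_1^-),\phi\rangle^2\ge\int_{t_0}^{t_1}\E\langle FS(t-t_0)y(t_0),S(t_1-t)\phi\rangle^2\,dt .
$$
On the first interval this is \eqref{eq:var1}. On the second, the choice $\phi=e_j$ gives \eqref{eq:var2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:norm}]
The upper bound is contained in Theorem \ref{thm:main}. For the lower bound, set
$$
\psi=Fe_1,\qquad Q(s)=e^{-\mu s}\sum_{i=0}^m\frac{s^i}{i!}(\Delta+\mu)^i\psi .
$$
By \eqref{eq:poly}, we have $\partial_sQ=\Delta Q$ in $D$ and $Q(0)=\psi$. Take $\vartheta\in C_c^\infty(D)$ equal to $1$ on $O$. By Duhamel's formula,
$$
S(s)\psi-\vartheta Q(s)=S(s)\big((1-\vartheta)\psi\big)+\int_0^sS(s-s')[\Delta,\vartheta]Q(s')\,ds' .
$$
Hence \eqref{eq:gauss} gives
\begin{equation}\label{eq:Q}
\|\chi_G(S(s)\psi-Q(s))\|\le Ce^{-c/s}\qquad(0<s\le T).
\end{equation}

Let $u$ be admissible for $\mathbf{(NP)}$, and put
$$
a(s)=e^{\mu s}\langle y_0,S(\tT+s)\psi\rangle,\qquad b(s)=e^{\mu s}\langle\E u,\chi_GQ(s)\rangle .
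$$
Then $b$ is a polynomial of degree at most $m$. Since $\E y(\tT)=S(\tT)y_0+\chi_G\E u$, it follows from \eqref{eq:var2} with $j=1$, Jensen's inequality and \eqref{eq:Q} that
\begin{equation}\label{eq:ab}
\|a+b\|_{L^2(0,\ell)}\le C\sqrt\epsilon+Ce^{-c/\ell}\|\E u\|\qquad(0<\ell\le T-\tT).
\end{equation}

The function $a$ is smooth near $0$ and does not depend on $u$. Moreover
$$
a^{(m+1)}(0)=\langle y_0,\psi_*\rangle,\qquad \psi_*=(A+\mu)^{m+1}S(\tT)\psi .
$$
As $F$ is nonconstant, $\psi$ has a nonzero coordinate along some $e_i$ with $i\ge2$. Since $\lambda_i>\mu$, we get $\psi_*\ne0$.

Suppose that $y_0$ is not orthogonal to $\psi_*$. By scaling, the distance in $L^2(0,\ell)$ from $s^{m+1}$ to the polynomials of degree at most $m$ is $c_m\ell^{m+3/2}$, with $c_m>0$. Taylor's formula for $a$ therefore gives
$$
\|a+b\|_{L^2(0,\ell)}\ge c\,\ell^{m+3/2}
$$
for small $\ell$, uniformly in $b$. Choose $\ell=C'\epsilon^{1/(2m+3)}$, with $C'$ so large that the first term on the right of \eqref{eq:ab} is at most half of this lower bound. Then $\|\E u\|\ge c\,\ell^{m+3/2}e^{c/\ell}$. Since $\E\|u\|^2\ge\|\E u\|^2$, the lower bound follows for small $\epsilon$.
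\end{proof}

\section{Noise coefficients with small cost}

This section is devoted to Theorem \ref{thm:rigid}. Write $H_\infty=\bigcap_sH_s$.

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
The implication $(iii)\Rightarrow(ii)$ is clear for constant $F$, and for $d=1$ it was noted in Section 2. Theorem \ref{thm:main} gives $(ii)\Rightarrow(i)$. The converse implications take three steps.

\emph{Step 1. We prove $(i)\Rightarrow(ii)$.} Fix $j$, and put $y_0=e_j$, $\psi=Fe_j$ and $\psi_i=\langle\psi,e_i\rangle$. For $n\ge1$ there are cutoffs $\vartheta_n$, with values in $[0,1]$, equal to $1$ on $O$ and supported in a fixed compact subset of $D$, such that $|\partial^\alpha\vartheta_n|\le(Cn)^{|\alpha|}$ for $|\alpha|\le2n$; see \cite[Theorem 1.4.2]{Ho}. Since $\psi$ is analytic in $D$, Leibniz's rule gives
$$
\|A^n(\vartheta_n\psi)\|\le C(C_1n)^{2n},
$$
with $C_1\ge1$ independent of $n$.

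Let $\Lambda=(eC_1n)^2$ and $h(s)=e^{-\Lambda s}\mathrm L_n(\Lambda s)$, where $\mathrm L_n$ is the Laguerre polynomial. We use the classical bound $|\mathrm L_n(x)|\le e^{x/2}$ for $x\ge0$ \cite[(7.21.3)]{Sz} and the Laplace transform of $\mathrm L_n$. They give
$$
|h(s)|\le e^{-\Lambda s/2},\qquad \hat h(\lambda):=\int_0^\infty e^{-\lambda s}h(s)\,ds=\frac{\lambda^n}{(\lambda+\Lambda)^{n+1}} .
$$
Define
$$
\phi=\hat h(-A)\psi=\int_0^\infty h(s)S(s)\psi\,ds,\qquad \phi_0=\int_0^{T-\tT}h(s)S(s)\psi\,ds .
$$
Then $\|\phi-\phi_0\|\le Ce^{-cn}$. Split $\psi=\vartheta_n\psi+(1-\vartheta_n)\psi$, and apply \eqref{eq:gauss} to the second part. We get
$$
\|\chi_G\phi\|\le\Lambda^{-n-1}\|A^n(\vartheta_n\psi)\|+C\int_0^\infty e^{-\Lambda s/2-c/s}ds\le Ce^{-cn}.
$$

Let $u$ be the optimal control of $\mathbf{(NP)}$. Since $\|h\|_{L^2(0,\infty)}\le1$, inequality \eqref{eq:var2} gives $\E\langle y(\tT),\phi_0\rangle^2\le C\epsilon$. From
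$$
\langle y(\tT^-),\phi\rangle=\langle y(\tT),\phi_0\rangle-\langle u,\chi_G\phi_0\rangle+\langle y(\tT^-),\phi-\phi_0\rangle,
$$
we deduce that
$$
\E\langle y(\tT^-),\phi\rangle^2\le C\epsilon+Ce^{-cn}\big(1+\cN(\epsilon,e_j)\big).
$$
On the other hand, all terms of the series $\langle\psi,S(t)\phi\rangle=\sum_ie^{-\lambda_it}\hat h(\lambda_i)\psi_i^2$ are nonnegative. Hence \eqref{eq:var1} gives, for every $i$,
$$
\E\langle y(\tT^-),\phi\rangle^2\ge c\,\lambda_i^{-1}\hat h(\lambda_i)^2\psi_i^4 .
$$

Fix $p>0$. For large $i$, take $n=\lfloor\lambda_i^{1/3}\rfloor$ and $\epsilon=\lambda_i^{-p}$. Then $(n+1)\Lambda/\lambda_i$ is bounded, so $\hat h(\lambda_i)\ge c/\lambda_i$. By $(i)$ with $\beta=1/(4p)$, we have $\cN(\epsilon,e_j)\le\exp(\lambda_i^{1/4})$. Combining the last two displays gives $\psi_i^4\le C\lambda_i^{3-p}$ for large $i$. Since $p$ is arbitrary and $\lambda_i\ge ci^{2/d}$, we conclude that $Fe_j\in H_\infty$.

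The span of the $e_j$ is dense in $H_{2m}$, which is closed in $H^{2m}(D)$. Multiplication by $F$ is continuous on $H^{2m}(D)$. Thus $\mathbf{(C_m)}$ holds for every $m$.

\emph{Step 2. Symmetry at boundary points.} Assume $(ii)$. Take any point of $\partial D$ as the origin of orthonormal coordinates whose last axis points along $\nu$. We claim that
\begin{equation}\label{eq:even}
\partial^\alpha F(0)=0\qquad\text{whenever $\alpha_d$ is odd.}
\end{equation}

Fix such an $\alpha$, and put $n=|\alpha|$ and $j=\alpha_d$. We first construct $v\in H_\infty$ with
\begin{equation}\label{eq:jet}
v(x)=x^\alpha+O(|x|^{n+1}).
\end{equation}
In the coordinates $(x',r)$ of Section 3, the principal symbol of $\Delta^l$ is even in the variable dual to $r$. So, if $v$ has the expansion $\sum_iv_i(x')r^i$ at $r=0$, then
$$
\Delta^lv|_{\partial D}=(2l)!\,v_{2l}+\sum_{i<2l}Q_{l,i}v_i .
$$
Here $Q_{l,i}$ is a differential operator on $\partial D$ of order at most $2l-i$, and of order at most $2l-i-1$ if $i$ is odd.

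Let $v_j$ be the restriction of $x_1^{\alpha_1}\cdots x_{d-1}^{\alpha_{d-1}}$ to $\partial D$, and let $v_i=0$ for all other odd $i$. Define $v_0,v_2,\dots$ recursively by requiring $\Delta^lv|_{\partial D}=0$. Borel's lemma provides $v\in C^\infty(\overline D)$ with this expansion, and then $v\in H_\infty$. The function $v_j$ vanishes to order $n-j$ at the origin. By induction, $v_{2l}$ vanishes there to order at least $n+1-2l$ whenever $2l\le n$. Since $r=x_d+O(|x|^2)$ and $x'=(x_1,\dots,x_{d-1},0)+O(|x|^2)$, we obtain \eqref{eq:jet}.

Let $P_0$ be multiplication by $F$, and let $P_{i+1}=[\Delta,P_i]$. By $(ii)$, each $P_i$ maps $H_\infty$ into itself. By induction, $P_n$ is a differential operator of order at most $n$, and its part of order $n$ is $2^n\sum_{|\gamma|=n}\frac{n!}{\gamma!}(\partial^\gamma F)\partial^\gamma$. Since $P_nv$ vanishes on $\partial D$, it follows from \eqref{eq:jet} that
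$$
0=P_nv(0)=2^nn!\,\partial^\alpha F(0).
$$
This proves \eqref{eq:even}, and with it $(iii)$ for $d=1$.

\emph{Step 3. The case $d\ge2$.} Let $F^{(n)}$ be the $n$-th derivative of $F$, viewed as a symmetric multilinear form. By \eqref{eq:even}, at a boundary point it vanishes whenever an odd number of its arguments equal $\nu$ and the others are tangent.

Consider a point of $\partial D$ at maximal distance from a fixed point of $D$. The second fundamental form is definite there, and hence on a relatively open set $\Gamma\subset\partial D$. Let $\tau$ be a local unit tangent field on $\Gamma$. Differentiating $F^{(1)}(\nu)=0$ along $\tau$ and using $F^{(2)}(\tau,\nu)=0$, we get $F^{(1)}(\partial_\tau\nu)=0$. The vectors $\partial_\tau\nu$ span the tangent space, so $F^{(1)}=0$ on $\Gamma$.

Suppose that $F^{(n)}=0$ on $\Gamma$ for some $n\ge1$. Then $F^{(n+1)}$ vanishes on $\Gamma$ as soon as one of its arguments is tangent. It remains to consider $F^{(n+1)}(\nu,\dots,\nu)$. For even $n$, this is zero by \eqref{eq:even}. For odd $n$, differentiate $F^{(n+1)}(\tau,\nu,\dots,\nu)=0$ along $\tau$ to obtain
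$$
F^{(n+2)}(\tau,\tau,\nu,\dots,\nu)+(\nu\cdot\partial_\tau\tau)\,F^{(n+1)}(\nu,\dots,\nu)=0 .
$$
The first term is zero by \eqref{eq:even}, and $\nu\cdot\partial_\tau\tau\ne0$. So $F^{(n+1)}=0$ on $\Gamma$ in both cases. By induction, all derivatives of $F$ of positive order vanish on $\Gamma$. By $\mathbf{(A)}$ and the connectedness of $D$, the function $F$ is constant.
\end{proof}

\section{Examples}

We now give coefficients that satisfy the hypotheses of Theorem \ref{thm:norm}. Throughout, $\overline G\subset D$, the initial state $y_0$ lies outside the hyperplane of that theorem, and $\asymp$ denotes two-sided bounds up to positive constants as $\epsilon\to0$.

\begin{example}
Let $D$ be any smooth bounded domain, and let $F(x)=b_0+b\cdot x$ with $b\ne0$. Conditions $\mathbf{(A)}$ and $\mathbf{(C_1)}$ hold. Moreover
$$
(\Delta+\lambda_1)(Fe_1)=2\,b\cdot\nabla e_1,\qquad(\Delta+\lambda_1)^2(Fe_1)=0 .
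$$
So \eqref{eq:poly} holds with $m=1$ and $\mu=\lambda_1$, and
$$
\ln\cN(\epsilon,y_0)\asymp\epsilon^{-1/5}.
$$
Thus \eqref{eq:cost} is optimal, up to the value of $C$, on every such domain and for all $0<\tT<T$.
\end{example}

\begin{example}
Let $\partial D$ be real analytic, and put $\psi=A^{-2}1$ and $F=\psi/e_1$. Both $\psi$ and $e_1$ extend analytically across $\partial D$, by analytic regularity for the Dirichlet problem \cite{MN}. Both vanish on $\partial D$, and $\partial_\nu e_1>0$. Hence $F$ satisfies $\mathbf{(A)}$. On $\partial D$ we have $0=\Delta\psi=2\partial_\nu F\,\partial_\nu e_1$, which gives $\mathbf{(C_2)}$. Since $\Delta^2\psi=1$, the function $F$ is nonconstant and \eqref{eq:poly} holds with $m=2$ and $\mu=0$. Therefore
$$
\ln\cN(\epsilon,y_0)\asymp\epsilon^{-1/7}.
$$
\end{example}

\begin{example}
Let $D=(0,\pi)$ and $m\ge1$. The function $\psi=A^{-m}1$ is a polynomial of degree $2m$, and its even derivatives of order less than $2m$ vanish at $0$ and $\pi$. Thus $F=\psi/\sin x$ is nonconstant and analytic near $[0,\pi]$. Near $0$ it is the sum of an even function and a term $O(x^{2m-1})$, and the same holds at $\pi$ by symmetry. Hence its odd derivatives of order at most $2m-3$ vanish at both endpoints, which gives $\mathbf{(C_m)}$. Condition \eqref{eq:poly} holds with $\mu=0$, and so
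$$
\ln\cN(\epsilon,y_0)\asymp\epsilon^{-1/(2m+3)}.
$$
\end{example}

\end{document}
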